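# Asymptotically Tight Unique-Games Hardness for DPP MAP Inference with Negative Log-Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for MAP inference in a determinantal point process (DPP) require the objective $\log\det(L_Y)$ to be nonnegative on every set $Y$. Gillenwater, Kulesza, and Taskar extend their $1/4$-approximation to other kernels by paying for the minimum value $p_0$, but their bound is empty once $-p_0$ reaches a third of the optimum. We determine how far this dependence on $p_0$ can be improved. For unconstrained inference on kernels with $p_0\ge -r\cdot\mathrm{OPT}$, the best ratio achievable in randomized polynomial time is $(C+o(1))\log r/r$ as $r\to\infty$, where
$$C=e\cdot\min_{0<\gamma<1}\frac{-\log(1-\gamma)}{\gamma^2}\approx 6.67 .$$
The lower bound assumes the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The matching algorithm is unconditional, and combines the softmax extension with a semidefinite program. The same result holds with $C=e$ for $N\times N$ kernels, possibly singular, that satisfy $\mathrm{OPT}\ge N/r$. For general submodular functions given by a value oracle, the same promise on $p_0$ allows only a ratio of order $1/r$.

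## 1 Introduction

A determinantal point process (DPP) gives each subset $Y$ of $N$ items a probability proportional to a principal minor $\det(L_Y)$. It is a common model for choosing diverse sets, for example in summarization and search [1]. Finding the most likely set (MAP inference) is NP-hard [2]. Gillenwater, Kulesza, and Taskar [3] introduced a continuous relaxation of this problem, the softmax extension. They used it to obtain a $1/4$-approximation to $\mathrm{OPT}=\max_Y\log\det(L_Y)$ when no log-determinant is negative.

However, a model that strongly penalizes redundancy gives some sets very small determinants. For such kernels, Corollary 8 of [3] guarantees the value $\frac14(\mathrm{OPT}-p_0)+p_0$, where $p_0=\min_Y\log\det(L_Y)$. If $p_0=-r\cdot\mathrm{OPT}$, this is a ratio of $(1-3r)/4$, so for $r\ge1/3$ it promises no more than the empty set. In this paper we find the optimal dependence on $r$ for unconstrained inference as $r\to\infty$, including the leading constant. It is about $6.67\log r/r$, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Singular kernels have $p_0=-\infty$, and to cover them we prove a parallel result in terms of $N/\mathrm{OPT}$.

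Earlier algorithms either treat the objective as a general submodular function or approximate the determinant itself. Among the former, randomized double greedy [4] gives $(2-r)/4$, and measured continuous greedy [5] gives order $1/r$ if it is stopped early. We show that no value-oracle method improves this order. Guarantees for a nonnegative submodular function plus a linear term [6, 7] also allow negative values, but they are not ratios for the whole objective. Among the latter, Nikolov's algorithm [8] has additive error at most $N$ in the logarithm, which says nothing when $\mathrm{OPT}\le N$. The closest hardness results are Ohsaka's [9]: a factor $5/4$ for the log-determinant and $2^{\Omega(N)}$ for the determinant. They do not describe a dependence on $p_0$.

Our bounds are modeled on those for the gain of a cut over a random cut [10, 11] and for independent sets in bounded-degree graphs [12, 13]. From that work we take Gaussian threshold rounding and the use of dictatorship tests with small bias. A graph can be encoded in a kernel close to the identity, but we show that such kernels admit the better ratio $\Omega(\log^2 r/r)$. Our hard kernels therefore have large eigenvalues, and the main task in both bounds is to control the determinant in their presence.

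## 2 Background

Let $L$ be a rational positive semidefinite $N\times N$ matrix, and let $f(Y)=\log\det(L_Y)$, with $f(\emptyset)=0$. Logarithms are natural. For $x\in[0,1]^N$ and $X=\mathrm{diag}(x)$, the softmax extension [3] is
$$\tilde F(x)=\log\mathbb E\det(L_Y)=\log\det\big(I+X^{1/2}(L-I)X^{1/2}\big),\tag{1}$$
where $Y$ contains each item $i$ independently with probability $x_i$. In particular $\tilde F(x)\ge p_0$. The determinant in (1) is affine in each $x_i$. Fixing the coordinates one at a time therefore produces a set with $f(Y)\ge\tilde F(x)$. We call this *softmax rounding*.

We study two classes of kernels,
$$\mathcal P_r=\{L: p_0\ge-r\cdot\mathrm{OPT}\},\qquad \mathcal N_r=\{L: N\le r\cdot\mathrm{OPT}\}.$$
Throughout, $(\mathcal C_r,c)$ stands for either $(\mathcal P_r,c_*)$ or $(\mathcal N_r,1)$, where
$$c_*=\min_{0<\gamma<1}\frac{-\log(1-\gamma)}{\gamma^2}\approx2.4554 .$$
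An algorithm *has ratio* $\alpha$ on a class if, for each kernel in the class, it returns $Y$ with $f(Y)\ge\alpha\,\mathrm{OPT}$ with probability at least $2/3$. The parameter $r$ is a large constant, and $\ell=\log r$. Terms $o(1)$ tend to zero as $r\to\infty$, uniformly in the kernel.

We will often use the function $\psi(u)=u-\log(1+u)=\int_0^u\frac{v}{1+v}\,dv$. For $u>-1$ it satisfies
$$\frac{u^2}{2\max(1,1+u)}\le\psi(u)\le\frac{u^2}{2\min(1,1+u)}.\tag{2}$$

### 2.1 Unique games

A unique game is a bipartite graph on $(V_1,V_2)$ with a permutation $\pi_{uv}$ of $[k]$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. The value of the game is the largest fraction of edges that can be satisfied.

The Unique Games Conjecture (UGC) [14] says that for every $\eta>0$ there is a $k$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. We use the standard equivalent form in which the graph is regular on both sides [15]. A proof of the conjecture has recently been announced [16]. We keep it as an explicit hypothesis.

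For $h:[R]^k\to[0,1]$, the low-degree influence $\mathrm{Inf}_i^{\le d}(h)$ is the squared Fourier mass of $h$ on terms that involve coordinate $i$ and at most $d$ coordinates in all. It is convex in $h$, it is at most 1, and its sum over $i$ is at most $d$.

Let $G,G'$ be standard Gaussians with correlation $-\rho$, where $0\le\rho<1$. Define $\Gamma_\rho(s)=\Pr(G>\tau,\,G'>\tau)$, where $\Pr(G>\tau)=s$.

**Theorem 1** (Dinur, Mossel, and Regev [17, Theorem 3.1]). *Fix a symmetric Markov operator on $[R]$ whose nontrivial eigenvalues have largest absolute value $\rho<1$. Let $a$ be uniform in $[R]^k$, and obtain $a'$ by applying the operator independently to each coordinate. For every $\zeta>0$ there are $d$ and $\theta>0$, independent of $k$, with the following property. If $h:[R]^k\to[0,1]$ has mean $s$ and $\mathrm{Inf}_i^{\le d}(h)<\theta$ for all $i$, then $\mathbb E\,h(a)h(a')\ge\Gamma_\rho(s)-\zeta$.*

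The lower bound and the algorithm use opposite sides of the same Gaussian estimate.

**Lemma 2.** *For $0<s<1$,*
$$\Gamma_\rho(s)\ge s^2\exp\Big(-\frac{\rho}{1-\rho}\big(2+2\log(1/s)\big)\Big).$$
*If $\tau\ge1$, then also $\Gamma_\rho(s)\le s^2e^{-\rho\tau^2}$.*

The proofs of this and all later statements follow the references.

## 3 Lower Bound

Fix a rational $\gamma\in(0,1)$, independent of $r$. Set $\lambda=-\log(1-\gamma)$ for the class $\mathcal P_r$ and $\lambda=1$ for the class $\mathcal N_r$. In both cases $\inf_\gamma\lambda/\gamma^2=c$. Let $R=\lceil2\ell\rceil+4$, and choose $\delta$ with $e^\delta$ rational and
$$(1+1/\ell)\,\lambda R/r\le\delta\le(1+2/\ell)\,\lambda R/r.\tag{3}$$
Each selected item will earn $\delta$. Selected items will repel one another, with strength $\gamma$, along the edges of an $R$-uniform hypergraph.

### 3.1 The kernel

Take an $R$-uniform hypergraph with $n$ vertices, edge set $\mathcal E$, and degrees at most $D$, where $D$ is a power of two. A *cycle* of length $j\ge2$ consists of distinct edges $E_1,\dots,E_j$ and distinct vertices $u_i\in E_i\cap E_{i+1}$, indexed cyclically.

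Give each vertex $D$ slots, and assign distinct slots to its incident edges. For an edge $E$, let $J_E$ be the matrix on slots that has a 1 between every two distinct slots of $E$ and is zero elsewhere. Let $H$ be block diagonal, with an orthogonal $D\times D$ Hadamard matrix (entries $\pm D^{-1/2}$) for each vertex. Define the rational kernel
$$L=e^\delta H\Big(I+\gamma\sum_{E\in\mathcal E}J_E\Big)H^\top.\tag{4}$$
It has $N=nD$ items, $D$ for each vertex. The rotation $H$ spreads each item evenly over the slots of its vertex, so a vertex cannot be selected in some of its edges and omitted in the others. Hadamard vectors appear in a different role in the reductions of [18, 9].

Let $\sigma_j$ be the $j$th elementary symmetric polynomial on $[0,1]^R$, and set
$$\phi_1=\delta\sigma_1-\gamma^2(\sigma_2-2\sigma_3),\qquad\phi_2=\delta\sigma_1-\gamma^2\sigma_2/R^2,\qquad\phi=\min(\phi_1,\phi_2).$$
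When there are no short cycles, the log-determinant is bounded by a sum of these local payoffs.

**Lemma 3.** *Suppose that the hypergraph has no cycle of length at most $g$, where $g\ge3$.*

1. *The eigenvalues of $L$ lie in $[1-\gamma,e^\delta R]$. Hence $p_0\ge N\log(1-\gamma)$.*
2. *If a vertex set meets $m_1$ edges exactly once and $m_2$ edges more than once, then $\mathrm{OPT}\ge\delta m_1+m_2R\log(1-\gamma)$.*
3. *For a set $Y$, let $x_u$ be the fraction of the items of vertex $u$ that lie in $Y$, and let $x_E=(x_u)_{u\in E}$. Then*
$$f(Y)\le\sum_{E\in\mathcal E}\phi(x_E)+\delta\,(N-R|\mathcal E|)+\frac{NR}{1-\gamma}\Big(1-\frac{1-\gamma}{R}\Big)^g .\tag{5}$$

### 3.2 Dictatorship test

Draw strings $a_1,\dots,a_R\in[R]^k$ as follows, independently in each coordinate. One uniformly chosen string receives the symbol 1. The others receive independent uniform symbols from $\{2,\dots,R\}$. A dictator $h(a)=\mathbf 1[a(i)=1]$ accepts exactly one string, and so has payoff $\delta$.

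Each $a_j$ is uniform. Each pair of strings is related by a symmetric Markov operator of rank two and trace $(R-2)/(R-1)$. Theorem 1 therefore applies with $\rho=1/(R-1)$, and it controls $\sigma_2$. The next lemma controls $\sigma_3$.

**Lemma 4.** *If $R$ is large enough, every $h:[R]^k\to[0,1]$ with mean $s$ satisfies $\mathbb E\,h(a_1)h(a_2)h(a_3)\le s^{5/2}$.*

**Lemma 5.** *There is a number $\beta=(1+o(1))\,e\delta^2/(2\gamma^2)$ with the following property. If $h:[R]^k\to[0,1]$ has mean $s$ and $\mathbb E\,h(a_1)h(a_2)\ge\Gamma_{1/(R-1)}(s)-\zeta$ with $\zeta>0$, then*
$$\min_{i=1,2}\ \mathbb E\,\phi_i\big(h(a_1),\dots,h(a_R)\big)\le\beta+R^2\zeta .$$

### 3.3 Hardness of approximation

The gap of the test is $\beta/\delta=(1+o(1))\,e(\lambda/\gamma^2)\,\ell/r$. We compose the test with a unique game, as in [19], and remove short cycles by random sparsification. Lemma 3 then transfers the gap to the kernel.

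**Theorem 6.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$ and every sufficiently large $r$, no randomized polynomial-time algorithm for unconstrained MAP inference has ratio*
$$(1+\varepsilon)\,e\,c\,\frac{\log r}{r}$$
*on $\mathcal C_r$. This holds even for kernels with eigenvalues in $[1-\gamma,\,3\log r]$, where $\gamma<1$ does not depend on $r$.*

The unit cube is a down-monotone solvable polytope, so Theorem 6 also limits algorithms for the constrained problem of [3].

## 4 MAP Inference

We now match Theorem 6 for the unconstrained problem. We may assume $\mathrm{OPT}>0$. By Hadamard's inequality some $L_{ii}$ then exceeds 1. The known lower bound $\mathrm{OPT}\ge\max_i\log L_{ii}$ is thus at worst exponentially small in the input length. Convex programs, matrix functions, and Gaussian samples can be computed to much smaller error in polynomial time, and we suppress these numerical errors.

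### 4.1 Flattening the spectrum

We would like to replace (1) by its second-order expansion, but the eigenvalues of $L$ can be arbitrarily large. A single concave program either removes this difficulty or finds a solution better than we need.

**Lemma 7.** *Let $L\in\mathcal C_r$, with $r$ large. In polynomial time we can compute a point $y\in[0,1]^N$, a set of items $\mathcal Y'$, and a kernel $0\preceq L'\preceq L_{\mathcal Y'}$ with the following property. Either $\tilde F(y)\ge\frac{\ell^2}{64r}\mathrm{OPT}$, or all of the following hold:*

1. *$L'\preceq2\ell^4I$, every $L'_{ii}$ exceeds 1, and $\mathrm{tr}(L'-I)\le2\ell^3\,\mathrm{OPT}$;*
2. *$\max_Y\log\det(L'_Y)\ge(1-4/\ell)\,\mathrm{OPT}$;*
3. *$\log\det L'\ge p_0-\mathrm{OPT}$.*

In Lemmas 8 and 9 we assume the second alternative and write $K=L'-I$. The symbols $\mathrm{OPT}$, $p_0$, and $N$ still refer to $L$.

### 4.2 Semidefinite relaxation

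We maximize $\sum_iK_{ii}x_i$ over vectors $x$ and symmetric matrices $Z$ subject to
$$Z\succeq xx^\top,\qquad Z_{ii}=x_i,\qquad Z_{ij}\ge0,\qquad\sum_{i,j}K_{ij}^2Z_{ij}\le4\ell^4\sum_iK_{ii}x_i .\tag{6}$$
We then discard every item with $x_i<\ell^{-4}$, by setting $x_i$ and the corresponding row and column of $Z$ to zero. Let $W_{ij}=\sqrt{x_ix_j}$. Let $\Theta_{ij}=Z_{ij}/W_{ij}$ if both items remain, and $\Theta_{ij}=0$ otherwise.

**Lemma 8.** *The entries of $\Theta$ lie in $[0,1]$, and $\Theta\succeq W\succeq0$. Moreover,*
$$\sum_iK_{ii}x_i\ge(1-6/\ell)\,\mathrm{OPT},\qquad\sum_{i,j}K_{ij}^2\Theta_{ij}\le8\ell^{11}\,\mathrm{OPT}.$$

The constant $c$ enters in the next lemma, which charges the large positive eigenvalues of $K$ to its negative ones. The use of Schur products here follows Coutinho, Spier, and Zhang [20]. Extending Ando and Lin [21], they compare the positive and negative spectrum of a graph through its vector chromatic number.

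**Lemma 9.** *Write $K=A+A_0$, where $A$ is the part of the spectral decomposition with eigenvalues above $\sqrt\ell$. Then*
$$\|A_0\|_F^2=O(\sqrt\ell\,r\,\mathrm{OPT}),\qquad\sum_{i,j}A_{ij}^2W_{ij}\le(1+o(1))\,\frac{r\,\mathrm{OPT}}{c}.$$

### 4.3 Rounding

We round in two stages. A Gaussian threshold, as in [12], selects items that seldom repel each other. We give these items small fractional weights, so that a second-order lower bound on (1) is accurate. Softmax rounding then produces a set with no further loss.

---

**Algorithm 1** MAP inference on $\mathcal C_r$

> **Input:** kernel $L$, parameters $r$ and $c$
> 1. Compute $y$ and $L'$ by Lemma 7.
> 2. Solve (6), discard the items with $x_i<\ell^{-4}$, and form $W$ and $\Theta$.
> 3. Set $t=2ec\,\ell/r$ and $\eta=\ell^{-16}$. Choose $\tau$ with $\Pr(G>\tau)=t/\eta$.
> 4. On the remaining items, draw a centered Gaussian vector $(G_i)$ with covariance $\Theta-W+\mathrm{diag}(x)$.
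> 5. Set $\xi_i=\eta x_i\mathbf 1[G_i>\tau]$ on these items, and $\xi_i=0$ elsewhere.
>
> **Output:** the best of $\emptyset$ and the softmax roundings of $y$ and $\xi$

---

**Theorem 10.** *For $L\in\mathcal C_r$, Algorithm 1 returns a set with $\mathbb E f(Y)\ge(1-o(1))\,ec\,\frac{\log r}{r}\,\mathrm{OPT}$. Hence, for every $\varepsilon>0$ and every sufficiently large $r$, a constant number of repetitions has ratio $(1-\varepsilon)\,ec\log r/r$ on $\mathcal C_r$.*

The same analysis shows that the largest eigenvalue in Theorem 6 must grow with $r$.

**Corollary 11.** *For each fixed $\Lambda$, unconstrained MAP inference on the kernels of $\mathcal C_r$ with $L\preceq\Lambda I$ admits ratio $\Omega(\log^2r/r)$ in randomized polynomial time.*

## 5 Comparison with Submodular Maximization

Suppose that we know only that $f$ is submodular, that $f(\emptyset)=0$, and that $\min f\ge-r\max f$. If $p_0$ is carried through the analysis of measured continuous greedy [5], the value $F$ at time $t$ satisfies $F'\ge e^{-t}\,\mathrm{OPT}+(1-e^{-t})p_0-F$. Stopping at $t=1/(1+r)$ gives a ratio of about $1/(2r)$. A small change to the construction of Feige, Mirrokni, and Vondrák [22] shows that this order is optimal.

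**Proposition 12.** *Fix $r\ge2$ and $\varepsilon>0$. Any algorithm with ratio $(1+\varepsilon)/r$ on all such submodular functions needs $2^{\Omega(N)}$ value queries.*

Thus access to the kernel improves the best ratio by a factor of order $\log r$.

## 6 Conclusion

Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determined the asymptotically optimal replacement for the $p_0$-dependent guarantee of [3] in the unconstrained setting. The ratio is $(ec_*+o(1))\log r/r$, and an algorithm built on the softmax extension attains it. The error terms vanish slowly, and we have not tried to optimize them. The exact ratio for small $r$, including the nonnegative case $r=0$, is not settled by these results. Neither is the ratio under polytope constraints.

---

# Supplementary Material

## A Proof of Lemma 2

The logarithm of the density of $(G,G')$, relative to two independent Gaussians, is
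$$-\tfrac12\log(1-\rho^2)-\frac{2\rho uv+\rho^2(u^2+v^2)}{2(1-\rho^2)}.$$
The first term lies between $0$ and $\rho^2/(1-\rho^2)$. For $u,v\ge\tau\ge1$ the whole expression is therefore at most $-\rho\tau^2$. This gives the upper bound.

For the lower bound, let $u,v$ be independent Gaussians conditioned to exceed $\tau$. Put $m=\mathbb Eu^2=1+\tau\varphi(\tau)/s$, where $\varphi$ is the Gaussian density. Since $\mathbb Euv\le m$, Jensen's inequality gives
$$\Gamma_\rho(s)/s^2\ge\exp\big(-\rho m/(1-\rho)\big).$$
If $\tau\le0$, then $m\le1$. If $\tau>0$, the tail bounds $\tau\varphi(\tau)/(1+\tau^2)\le s\le e^{-\tau^2/2}$ give $m\le2+\tau^2\le2+2\log(1/s)$. ∎

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 3

Different edges use disjoint slots. So for any $\mathcal E'\subseteq\mathcal E$, the eigenvalues of $I+\gamma\sum_{E\in\mathcal E'}J_E$ lie in $[1-\gamma,R]$. This range is preserved by orthogonal conjugation and by passing to principal submatrices. Part 1 follows.

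For part 2, let $Y$ consist of all items of the given vertices, so that $|Y|\ge m_1$. The blocks of $H$ cancel in the determinant. What remains is $e^{\delta|Y|}$ times one factor for each edge. That factor is 1 if the edge is met at most once, and at least $(1-\gamma)^R$ otherwise.

For part 3, let $C_E=\gamma(HJ_EH^\top)_Y$ and $\Pi=H^\top\mathrm{diag}(\mathbf 1_Y)H$. The matrix $\Pi$ is block diagonal by vertex, and every diagonal entry in the block of $u$ equals $x_u$. We have
$$\mathrm{tr}(C_{E_1}\cdots C_{E_j})=\gamma^j\,\mathrm{tr}(J_{E_1}\Pi\cdots J_{E_j}\Pi).$$
Each nonzero term on the right describes a closed walk on vertices whose $i$th step joins two distinct vertices of $E_i$.

Suppose that $j\le g$ and that some edge $E$ occurs exactly once in the list. The other steps would join two distinct vertices of $E$ without using $E$. A shortest such walk, together with $E$, would be a cycle of length at most $g$. Hence
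$$\mathrm{tr}(C_{E_1}\cdots C_{E_j})=0\quad\text{if $j\le g$ and some edge occurs exactly once.}\tag{7}$$
On the slots of a single edge, $\Pi$ equals $\mathrm{diag}(x_E)$. Therefore
$$\mathrm{tr}\,C_E^2=2\gamma^2\sigma_2(x_E),\qquad\mathrm{tr}\,C_E^3=6\gamma^3\sigma_3(x_E).\tag{8}$$

Let $\mathcal E_1$ contain the edges with $\phi(x_E)=\phi_1(x_E)$, and let $\mathcal E_2$ contain the rest. Put $C_i=\sum_{E\in\mathcal E_i}C_E$ and $P=I+C_1$. Then $f(Y)=\delta|Y|+\log\det(P+C_2)$.

For $v\in[0,1]$, the eigenvalues of $P+vC_2$ lie in $[1-\gamma,R]$. So the second derivative of $\log\det(P+vC_2)$ is at most $-\mathrm{tr}(C_2^2)/R^2$, and
$$\log\det(P+C_2)\le\log\det P+\mathrm{tr}(P^{-1}C_2)-\frac{\mathrm{tr}\,C_2^2}{2R^2}.$$
We bound the three terms in turn.

First, $\log(1+u)\le u-u^2/2+u^3/3$ for $u>-1$. With (7) and (8), this gives
$$\log\det P\le-\gamma^2\sum_{E\in\mathcal E_1}\big(\sigma_2(x_E)-2\sigma_3(x_E)\big).$$

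Second, expand
$$P^{-1}=\frac1R\sum_{j=0}^{g-1}(I-P/R)^j+P^{-1}(I-P/R)^g.$$
The sum is a polynomial in $C_1$ of degree less than $g$, so by (7) it contributes nothing to $\mathrm{tr}(P^{-1}C_2)$. Since $\|C_2\|\le R$, the remainder contributes at most the last term of (5).

Third, (7) and (8) give $\mathrm{tr}\,C_2^2=2\gamma^2\sum_{E\in\mathcal E_2}\sigma_2(x_E)$.

Finally, $|Y|=D\sum_ux_u\le\sum_E\sigma_1(x_E)+N-R|\mathcal E|$. Adding these bounds proves (5). ∎

### B.2 Proof of Lemma 4

We show that all nonnegative $h_1,h_2,h_3$ satisfy
$$\mathbb E\prod_{j=1}^3h_j(a_j)\le\prod_{j=1}^3\|h_j\|_{6/5}.\tag{9}$$
This suffices because $\|h\|_{6/5}\le s^{5/6}$. Applying (9) to one coordinate at a time reduces it to $k=1$.

Given the bits $\mathbf 1[a_j=1]$, the three symbols are independent, and the law of each depends only on its own bit. By Jensen's inequality we may thus assume that $h_j$ depends only on that bit. We now use the duality between product inequalities and entropy inequalities [23].

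Let $q=1/R$. The law $\nu$ of the three bits has masses $q,q,q,1-3q$. Let $\nu'$ be any law on the same four points, with masses $y_1,y_2,y_3,1-\sum_j y_j$. Write $\nu_j,\nu'_j$ for the marginals, and put $\Delta(y,q)=y\log(y/q)-y+q\ge0$. Then
$$\mathrm{KL}(\nu'\|\nu)\ge\sum_j\Delta(y_j,q),\qquad\mathrm{KL}(\nu'_j\|\nu_j)=\Delta(y_j,q)+\Delta(1-y_j,1-q).$$

From $\log u\le u-1$ we get $\Delta(1-y,1-q)\le(y-q)^2/(1-q)\le2(y-q)^2$. For small $q$ we also have $\Delta(y,q)\ge10(y-q)^2$. When $y\le1/20$, this holds because the second derivative in $y$ is at least 20. When $y>1/20$, it holds because $\Delta(y,q)\ge y(\log(y/q)-1)\ge10y$. Consequently
$$\sum_j\mathrm{KL}(\nu'_j\|\nu_j)\le\tfrac65\,\mathrm{KL}(\nu'\|\nu).$$

If the left side of (9) is nonzero, take $\nu'$ proportional to $\nu\prod_j h_j$. Then
$$\log\mathbb E\prod_jh_j=\sum_j\mathbb E_{\nu'_j}\log h_j-\mathrm{KL}(\nu'\|\nu)\le\frac56\sum_j\Big(\mathbb E_{\nu'_j}\log h_j^{6/5}-\mathrm{KL}(\nu'_j\|\nu_j)\Big).$$
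By Jensen's inequality, the $j$th summand is at most $\log\mathbb E\,h_j^{6/5}$. This proves (9). ∎

### B.3 Proof of Lemma 5

Here $\rho/(1-\rho)=1/(R-2)\le1/(2+2\ell)$. So Lemma 2 gives $\Gamma_\rho(s)\ge s^2/e$ whenever $s\ge1/r$. There are three cases.

If $s<1/r$, then (3) and $\lambda\ge\gamma^2$ give
$$\mathbb E\phi_2\le\delta R/r\le\delta^2/\lambda\le e\delta^2/(2\gamma^2).$$

If $1/r\le s\le r^{-1/2}$, then Lemma 4 gives
$$\mathbb E\phi_1\le\delta Rs-\gamma^2\binom R2s^2\Big(\frac1e-Rr^{-1/4}\Big)+R^2\zeta=\delta Rs-(1-o(1))\frac{\gamma^2(Rs)^2}{2e}+R^2\zeta.$$
Maximizing over $Rs$ yields $(1+o(1))\,e\delta^2/(2\gamma^2)+R^2\zeta$.

If $s>r^{-1/2}$, then $\mathbb E\phi_2\le\delta Rs-\gamma^2s^2/(3e)+\zeta\le\zeta$, because $\delta R=O(\ell^2/r)$. ∎

### B.4 Proof of Theorem 6

Choose $\gamma$ with $\lambda/\gamma^2\le(1+\varepsilon/2)c$, and then fix a large $r$. Let $\zeta>0$ be small in terms of $r$ and $\gamma$. In this proof, $O(\zeta)$ hides factors that depend only on $r$ and $\gamma$. Note that $|\phi|\le R^3$.

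Take $d,\theta$ from Theorem 1. Start from a unique game whose parameter $\eta$ satisfies $R\eta\le\zeta/20$ and $4d\eta/\theta^2\le\zeta$.

**A distribution on tuples.** The vertex set is $V_2\times[R]^k\times[m]$, for a constant $m$ chosen below. Let $n$ be its size. Draw a uniform $u\in V_1$ and independent uniform neighbors $v_1,\dots,v_R$. Independently draw test strings $a_1,\dots,a_R$ and uniform indices $i_1,\dots,i_R\in[m]$. The tuple consists of the vertices
$$w_j=(v_j,\ a_j\circ\pi_{uv_j}^{-1},\ i_j),\qquad j=1,\dots,R.$$
Each $w_j$ is uniformly distributed.

Suppose that a labeling satisfies a $1-\eta$ fraction of the game. Let $S$ contain the vertices $(v,b,i)$ for which $b$ has symbol 1 at the label of $v$. With probability at least $1-R\eta$, all the edges $uv_j$ are satisfied. In that event exactly one $w_j$ lies in $S$.

Suppose instead that the game has value at most $\eta$. Let $x$ be any $[0,1]$-valued function on the vertices. Define
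$$h_v(b)=\mathbb E_i\,x(v,b,i),\qquad h_u(a)=\mathbb E_{v\sim u}\,h_v(a\circ\pi_{uv}^{-1}).$$
The functions $\phi_1,\phi_2$ are multilinear, and the pairs $(v_j,i_j)$ are independent given $u$. Hence
$$\mathbb E\big[\phi(x(w_1),\dots,x(w_R))\mid u\big]\le\min_{i=1,2}\mathbb E\,\phi_i(h_u(a_1),\dots,h_u(a_R)).$$

Call $u$ *influential* if $\mathrm{Inf}^{\le d}_i(h_u)\ge\theta$ for some $i$, and give it such a label $i$. By convexity, at least a $\theta/2$ fraction of its neighbors $v$ have $\mathrm{Inf}^{\le d}_{\pi_{uv}(i)}(h_v)\ge\theta/2$. Each $h_v$ has at most $2d/\theta$ coordinates of influence at least $\theta/2$. Label $v$ by a random one of them, if any exist. In expectation this satisfies at least a $\theta^2/(4d)$ fraction of the edges at each influential vertex.

So at most a $\zeta$ fraction of $V_1$ is influential. Applying Theorem 1 and Lemma 5 to the other vertices gives
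$$\mathbb E\,\phi(x(w_1),\dots,x(w_R))\le\beta+O(\zeta).\tag{10}$$

**Sparsification.** Choose $g\ge3$ so that the last term of (5) is at most $\zeta N$. Let $D$ be a large constant power of two, and sample $n'=\lfloor(1-\zeta)Dn/R\rfloor$ independent tuples.

There are $(D+1)^n$ functions $x$ with values in $\{0,1/D,\dots,1\}$. By Hoeffding's inequality, the probability that the sample mean of $\phi$ exceeds its expectation by $\zeta$ for at least one of them is at most
$$(D+1)^n\exp\big(-\zeta^2n'/(2R^6)\big).$$
This is below $1/20$ for large $D$.

Delete each tuple that repeats a vertex, contains a vertex lying in more than $D$ tuples, or lies on a cycle of length at most $g$. For a fixed tuple, we bound the probabilities of these events as follows.

- It repeats a vertex with probability at most $R^2/m$.
- The number of other tuples containing a given vertex is binomial with mean at most $(1-\zeta)D$. By Chebyshev's inequality, the second event has probability at most $R/(\zeta^2D)$.
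- A cycle of length $j$ through the tuple is specified by $j-1$ other tuples and two distinct positions in each of the $j$ tuples. Expose the tuples in order. The first $j-1$ required coincidences each have probability $1/n$. The last has conditional probability at most $1/m$, because it involves a fresh index in $[m]$. Since $n'\le Dn$, the third event has probability at most $gR^{2g}D^g/m$.

Choose $D$, and then $m$, so that these bounds sum to at most $\zeta/20$. By Markov's inequality, at most $\zeta n'$ tuples are deleted with probability at least $19/20$. Likewise, for a game of high value, all but $\zeta n'$ tuples meet $S$ exactly once with probability at least $19/20$.

**The gap.** Build the kernel (4) from the remaining tuples. This takes polynomial time. In either case the relevant events above hold with probability at least $9/10$, and then $|\mathcal E|=(1-O(\zeta))N/R$.

If the game has value at least $1-\eta$, part 2 of Lemma 3 and (3) give, for small $\zeta$,
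$$\mathrm{OPT}\ge(\delta-O(\zeta))\,N/R\ge\lambda N/r.$$
By part 1 of Lemma 3 and the definition of $\lambda$, the kernel then lies in $\mathcal C_r$. Its eigenvalues lie in $[1-\gamma,3\ell]$.

If the game has value at most $\eta$, then (5) and (10) give, for small $\zeta$,
$$\mathrm{OPT}\le(\beta+O(\zeta))\frac NR=(1+o(1))\,\frac{e\lambda}{\gamma^2}\,\frac\ell r\cdot\frac{\lambda N}r<\Big(1+\frac{3\varepsilon}4\Big)ec\,\frac\ell r\cdot\frac{\lambda N}r.$$

Now run an algorithm of ratio $(1+\varepsilon)ec\,\ell/r$ on $L$ for its polynomial time bound, and evaluate its output. This distinguishes the two cases with probability at least $\frac9{10}\cdot\frac23=\frac35$. Under the UGC it would follow that $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## C Proofs for the Algorithm

### C.1 Proof of Lemma 7

Write $L=B^\top B$, with columns $b_i$, and let $q=\ell^{-4}$. Define $\omega(u)=u$ for $u\le1$ and $\omega(u)=1+\log u$ for $u>1$. Since $\omega$ is concave, so is
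$$U(x)=\mathrm{tr}\,\omega(BXB^\top)-\sum_ix_i.$$
Put $T=\omega'(BXB^\top)$, so that $0\prec T\preceq I$. The partial derivatives of $U$ are $d_i=b_i^\top Tb_i-1$. The identity $\omega(u)=u\omega'(u)-\log\omega'(u)$ gives
$$U(x)=\sum_ix_id_i-\log\det T.\tag{11}$$

Write $d_i^+=\max(d_i,0)$. We maximize $U$ over $[0,q]^N$ accurately enough that
$$\sum_i(qd_i^+-x_id_i)\le q\,\mathrm{OPT}/\ell.\tag{12}$$
Every summand is nonnegative, and the sum vanishes at a maximizer. Since $\omega'$ is 1-Lipschitz, $\nabla U$ is $\|L\|^2$-Lipschitz. Exponentially small error in the objective therefore guarantees (12), and the ellipsoid method achieves this in polynomial time.

With $t=\ell^3/(16r)$, we output
$$y=tx,\qquad\mathcal Y'=\{i:d_i>0,\ x_i\ge q/2\},\qquad L'=(B^\top TB)_{\mathcal Y'}.$$

**Case 1: $U(x)\ge\mathrm{OPT}/\ell$.** Let $\kappa_j\ge-q$ be the eigenvalues of $X^{1/2}(L-I)X^{1/2}$, and let $V=\sum_j\omega(\kappa_j)$. This matrix is dominated by $X^{1/2}LX^{1/2}$, which has the same nonzero eigenvalues as $BXB^\top$. The function $u-\omega(u)$ is nondecreasing, so
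$$U(x)\le\mathrm{tr}(X(L-I))-\sum_j(\kappa_j-\omega(\kappa_j))=V.$$
We claim that
$$\sum_j\min(\kappa_j^2,1)\le4(V+qr\,\mathrm{OPT}).\tag{13}$$

For $\mathcal N_r$, this follows by summing $\min(\kappa^2,1)\le\omega(\kappa)+2q$.

For $\mathcal P_r$, the kernel is nonsingular, so $\kappa_j>-q$. We use
$$\omega(\kappa)-q\log(1+\kappa/q)\ge\tfrac14\min(\kappa^2,1).$$
For $\kappa\le1$ the left side is $q\psi(\kappa/q)$, and (2) applies. For $\kappa\ge1$ the left side is increasing. Summing, and using $\sum_j\log(1+\kappa_j/q)=\tilde F(x/q)\ge p_0$, proves (13).

Next, for $t\le1/2$ and $\kappa\ge-1$,
$$\log(1+t\kappa)\ge t\,\omega(\kappa)-t^2\min(\kappa^2,1).$$
For $|\kappa|\le1$ this follows from (2). For $\kappa\ge1$, the difference of the two sides is smallest at $\kappa=1/(1-t)$, where it equals $(1-t)\psi(-t)\ge0$. Combining this inequality with (13), we get for large $r$
$$\tilde F(tx)\ge(t-4t^2)V-4t^2qr\,\mathrm{OPT}\ge\Big(\frac t{2\ell}-\frac{4t^2r}{\ell^4}\Big)\mathrm{OPT}=\frac{\ell^2}{64r}\,\mathrm{OPT}.$$

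**Case 2: $U(x)<\mathrm{OPT}/\ell$.** By (11) and (12),
$$q\sum_id_i^+-\log\det T\le2\,\mathrm{OPT}/\ell.$$
Both $q\sum_id_i^+$ and $-\log\det T$ are nonnegative, so each obeys this bound. Since $L'_{ii}=1+d_i$, we obtain the claims about the diagonal and the trace. Also $T^{1/2}BXB^\top T^{1/2}\preceq I$. Hence $X^{1/2}B^\top TBX^{1/2}\preceq I$, and so $L'\preceq(2/q)I$. This proves part 1.

Let $\hat L=B^\top TB$. Because $T\preceq I$, interlacing shows that every compression of $T$ to a subspace has determinant at least $\det T$. Thus, for every $Y$,
$$\log\det\hat L_Y\ge f(Y)+\log\det T\ge f(Y)-2\,\mathrm{OPT}/\ell.$$
Taking $Y=\mathcal Y'$ proves part 3.

Now take $Y$ optimal for $L$. By the Hadamard–Fischer inequality, removing the items outside $\mathcal Y'$ lowers $\log\det\hat L_Y$ by at most $\sum_{i\notin\mathcal Y'}d_i^+$. Each such item contributes at least $qd_i^+/2$ to (12), so this sum is at most $2\,\mathrm{OPT}/\ell$. This proves part 2. ∎

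### C.2 Proof of Lemma 8

Let $O$ be optimal for $L'$. By (2) and $L'\preceq2\ell^4I$,
$$\mathrm{tr}\,K_O=\log\det L'_O+\mathrm{tr}\,\psi(K_O)\ge(1-4/\ell)\,\mathrm{OPT}+\frac{\|K_O\|_F^2}{4\ell^4}.$$
So $x=\mathbf 1_O$ and $Z=xx^\top$ are feasible for (6), with value at least $(1-4/\ell)\,\mathrm{OPT}$.

Every feasible $x$ has entries in $[0,1]$, so its value is at most $\mathrm{tr}\,K\le2\ell^3\,\mathrm{OPT}$. The last constraint of (6) then gives $\sum K_{ij}^2Z_{ij}\le8\ell^7\,\mathrm{OPT}$. Discarding items costs at most $\ell^{-4}\,\mathrm{tr}\,K\le2\,\mathrm{OPT}/\ell$ in value, and afterwards $\Theta_{ij}\le\ell^4Z_{ij}$. This proves the two inequalities.

On the remaining items, $\Theta-W=X^{-1/2}(Z-xx^\top)X^{-1/2}\succeq0$. There $\Theta$ is positive semidefinite with unit diagonal and nonnegative entries, so its entries lie in $[0,1]$. ∎

### C.3 Proof of Lemma 9

**A scalar inequality.** In this proof, $\gamma$ denotes the minimizer that defines $c_*$. The function $-\log(1-u)/u^2$ is convex on $(0,1)$, as its power series shows. Its derivative at $1/2$ is $8-16\log2<0$. Hence $\gamma>1/2$, and optimality gives
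$$c_*\gamma^2=-\log(1-\gamma),\qquad2c_*\gamma(1-\gamma)=1.$$
We claim that for $a\ge0$ and $0\le m<1$,
$$c_*\big(2\gamma am-(2\gamma-1)a^2\big)\le a+\psi(-m).\tag{14}$$
If $m\le1-\gamma$, then $2c_*\gamma m\le1$ and the claim is immediate. Otherwise, maximizing over $a$ reduces it to
$$\chi(m):=\psi(-m)-\frac{(2c_*\gamma m-1)^2}{4c_*(2\gamma-1)}\ge0.$$
At $m=\gamma$, both terms have value $c_*\gamma^2(2\gamma-1)$ and derivative $2c_*\gamma^2$. So $\chi(\gamma)=\chi'(\gamma)=0$, and
$$\frac{\chi(m)}{(m-\gamma)^2}=\int_0^1(1-v)\,\chi''\big(\gamma+v(m-\gamma)\big)\,dv.$$
This quotient increases with $m$, because $\chi'''>0$. It is positive at $m=1-\gamma$, where the subtracted term of $\chi$ vanishes. This proves (14).

**The spectral budget.** Let $M\succeq0$ be the negative part of $K$, with eigenvalues $m_j\in[0,1]$.

For $\mathcal N_r$, we have $\sum_jm_j^2\le\mathrm{tr}\,M\le N\le r\,\mathrm{OPT}$. The positive eigenvalues of $K$ sum to $\mathrm{tr}\,K+\mathrm{tr}\,M=O(r\,\mathrm{OPT})$. These facts give the bound on $\|A_0\|_F^2$.

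For $\mathcal P_r$, parts 1 and 3 of Lemma 7 show that all $m_j<1$ and that
$$\mathrm{tr}\,\psi(K)=\mathrm{tr}\,K-\log\det L'\le(1+o(1))\,r\,\mathrm{OPT}.$$
By (2), this gives the bound on $\|A_0\|_F^2$. Since $\psi(\kappa)\ge(1-o(1))\kappa$ for $\kappa>\sqrt\ell$, it also gives
$$\mathrm{tr}\,A+\sum_j\psi(-m_j)\le(1+o(1))\,r\,\mathrm{OPT}.\tag{15}$$

**The large eigenvalues.** Write $\circ$ for the entrywise product, and let $Q=\sum_{i,j}A_{ij}^2\Theta_{ij}$. By the Schur product theorem $A\circ A\succeq0$. Since $\Theta\succeq W$, we get $\sum A_{ij}^2W_{ij}\le Q$. It remains to bound $Q$.

The matrix $\bar A=A\circ\Theta$ is positive semidefinite, with $\mathrm{tr}\,\bar A\le\mathrm{tr}\,A$ and $\|\bar A\|_F^2\le Q$. Because $A\preceq K+M$,
$$Q=\langle\bar A,A\rangle\le\langle\bar A,M\rangle+\langle\bar A,K\rangle.$$
By Cauchy–Schwarz and Lemma 8,
$$\langle\bar A,K\rangle\le\sqrt{8\ell^{11}Q\,\mathrm{OPT}}\le Q/\ell+2\ell^{12}\,\mathrm{OPT}.$$
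Let $a_j\ge0$ be the diagonal entries of $\bar A$ in an eigenbasis of $M$. Then $\sum a_j^2\le Q$ and $\sum a_j\le\mathrm{tr}\,A$. For any $\mu\in[0,1]$, writing $Q=(1+\mu)Q-\mu Q$ gives
$$(1-2/\ell)\,Q\le\sum_j\big((1+\mu)a_jm_j-\mu a_j^2\big)+4\ell^{12}\,\mathrm{OPT}.$$

For $\mathcal N_r$, take $\mu=1$. The sum is then at most $\sum m_j^2\le r\,\mathrm{OPT}$. For $\mathcal P_r$, take $\mu=2\gamma-1$. By (14) and (15), the sum is at most $(1+o(1))\,r\,\mathrm{OPT}/c_*$. Since $\ell^{12}=o(r)$, the lemma follows. ∎

### C.4 Proofs of Theorem 10 and Corollary 11

In the first alternative of Lemma 7, rounding $y$ already gives both results. Assume the second.

Each $G_i$ has variance 1, so $\mathbb E\xi_i=tx_i$. The Gaussian tail bounds give $\tau^2=(2+o(1))\ell$. Since $L'\preceq L_{\mathcal Y'}$, the value $\tilde F(\xi)$ is at least the softmax extension of $L'$ at $\xi$. The eigenvalues of $\mathrm{diag}(\xi)^{1/2}K\,\mathrm{diag}(\xi)^{1/2}$ are at least $-\eta$. So (1) and (2) give
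$$\tilde F(\xi)\ge\sum_iK_{ii}\xi_i-\frac1{2(1-\eta)}\sum_{i,j}K_{ij}^2\xi_i\xi_j.\tag{16}$$
By Lemma 8, the first sum has expectation at least $(1-6/\ell)\,t\,\mathrm{OPT}$. We split the second sum, over pairs of remaining items, into two parts.

First consider the pairs with $\Theta_{ij}>\ell^{-4}$, which include those with $i=j$. For them, $\mathbb E\xi_i\xi_j\le\eta t\le\eta t\ell^4\Theta_{ij}$. By Lemma 8, their total contribution is at most $8\eta\ell^{15}t\,\mathrm{OPT}=o(t\,\mathrm{OPT})$.

For every other pair, $W_{ij}\ge\ell^{-4}\ge\Theta_{ij}$. The variables $G_i,G_j$ thus have correlation $-\rho$ with $\rho=W_{ij}-\Theta_{ij}\ge0$. Also $\rho\le\sqrt{(1-x_i)(1-x_j)}<1$, because $\Theta-W\succeq0$. Lemma 2 gives
$$\mathbb E\xi_i\xi_j\le(1+o(1))\,t^2W_{ij}^2e^{-\tau^2W_{ij}}\le(1+o(1))\,t^2\min\Big(\frac{W_{ij}}{e\tau^2},\frac1{\tau^4}\Big).$$
Apply the triangle inequality to $K=A+A_0$ in the Euclidean seminorm with these weights. Use the first bound in the minimum for $A$ and the second for $A_0$. By Lemma 9, these pairs contribute at most
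$$(1+o(1))\,t^2r\,\mathrm{OPT}\Big(\frac1{\sqrt{2ec\,\ell}}+O(\ell^{-3/4})\Big)^2=(1+o(1))\,\frac{t^2r\,\mathrm{OPT}}{2ec\,\ell}.$$

With $t=2ec\,\ell/r$, the last expression is $(1+o(1))\,t\,\mathrm{OPT}$. So (16) yields
$$\mathbb E\tilde F(\xi)\ge\big(\tfrac12-o(1)\big)\,t\,\mathrm{OPT}=(1-o(1))\,ec\,\frac\ell r\,\mathrm{OPT}.$$
Softmax rounding gives a set of at least this expected value.

Let $\alpha=ec\,\ell/r$. The output value lies in $[0,\mathrm{OPT}]$, and for large $r$ its mean is at least $(1-\varepsilon/2)\alpha\,\mathrm{OPT}$. It therefore reaches $(1-\varepsilon)\alpha\,\mathrm{OPT}$ with probability at least $\varepsilon\alpha/2$. Taking the best of $O(1/(\varepsilon\alpha))$ runs proves Theorem 10.

If $L\preceq\Lambda I$, then also $L'\preceq\Lambda I$. The spectral budget in Section C.3 then gives $\|K\|_F^2=O(r\,\mathrm{OPT})$, with a constant depending on $\Lambda$. The second group of pairs now contributes $O(t^2r\,\mathrm{OPT}/\ell^2)$. Take $t$ to be a small constant times $\ell^2/r$. We still have $\tau^2=(2+o(1))\ell$, and (16) gives Corollary 11. ∎

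## D Proof of Proposition 12

Choose $\zeta>0$ with $(1+r\zeta)^2<1+\varepsilon$, and let $\delta=1/r+\zeta$. Split an even number $N$ of items into two equal halves at random. If $Y$ contains fractions $a$ and $b$ of the two halves, let
$$f(Y)=\delta(a+b)-\tfrac14(a+b)^2+\tfrac14\max(|a-b|-\zeta,\,0)^2.$$
Both partial derivatives are nonincreasing in each variable, so $f$ is submodular. We have $f(\emptyset)=0$ and $f\ge-1$. Either half has value at least $\delta-\zeta/2\ge1/r$, so $\min f\ge-r\max f$.

Call $Y$ *balanced* if $|a-b|\le\zeta$. On balanced sets, $f$ agrees with $f_0=\delta(a+b)-\frac14(a+b)^2$. This function depends only on $|Y|$ and is at most $\delta^2$. By Hoeffding's inequality for sampling without replacement, a fixed set is unbalanced with probability $e^{-\Omega(N)}$.

Run the algorithm on $f_0$. Its queries and output are then independent of the split. Unless it makes $2^{\Omega(N)}$ queries, all these sets are balanced with probability tending to 1 as $N\to\infty$. In that event the run on $f$ is identical, and the ratio achieved is at most $r\delta^2<(1+\varepsilon)/r$. ∎
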